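\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sM}{\mathsf M}
\newcommand{\sW}{\mathsf W}

\title{A Short Proof of the Error Bounds for\\ Approximate Joint Matrix Triangularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least-squares joint triangularization of noisy copies of jointly diagonalizable real matrices.
Colombo and Vlassis bounded the error of the triangularizer to first order and deduced an error bound for canonical tensor decomposition.
We give short, self-contained proofs of both results, with smaller constants.
They rest on one observation: at a stationary point, the lower triangular part of the noise is, to first order, the hypotenuse of a right triangle, and the effect of the error in the triangularizer is a leg.
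The tensor bound then follows from a backward error argument, which shows that its eigengap term is unnecessary.
We also correct misprints in the original tensor statement.
\end{abstract}

\section{Introduction}
Many estimation tasks come down to finding the common eigenstructure of several matrices that are known only up to noise.
The model considered here is
\begin{equation}
\label{model}
\hat M_n = M_n+\sigma W_n,\qquad M_n=VD_nV^{-1},\qquad D_n=\diag(\Lambda_{n1},\dots,\Lambda_{nd}),\qquad n=1,\dots,N,
\end{equation}
in which only the $d\times d$ matrices $\hat M_n$ are observed.
Write $\low(A)$ for the part of $A$ strictly below the diagonal.
\emph{Approximate joint triangularization} looks for an orthogonal basis in which these parts are small:
\begin{equation}
\label{objective}
\min_{U\in\mathbb O(d)}\ \mathcal L(U)=\sum_{n=1}^N\|\low(U^T\hat M_nU)\|^2 .
\end{equation}
Following \citet{cv}, hereafter CV, we call any stationary point $U$ of $\mathcal L$ an \emph{approximate joint triangularizer}.
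An \emph{exact} joint triangularizer is an orthogonal $U_\circ$ that makes every $U_\circ^TM_nU_\circ$ upper triangular.
The two are compared through the parameter $\alpha$ in
\begin{equation}
\label{expansion}
U=U_\circ e^{\alpha X},\qquad X=-X^T,\qquad \|X\|=1,\qquad \alpha\ge0 .
\end{equation}

\subsection{Contributions}
The main line of CV starts with an \emph{a priori} bound on $\alpha$ (their Theorem~1) and ends with an error bound for tensor decomposition (their Theorem~5).
We prove both, using only elementary linear algebra and calculus.

\paragraph{Perturbation bounds.}
CV compute the gradient of $\mathcal L$, expand it about $U_\circ$, project and vectorize the result, and invert the normal equations with the help of a Kronecker product factorization (their Lemmas~5--7).
We instead follow the single curve from $U$ back to $U_\circ$ and expand about $U$, where the residual is exactly orthogonal to its velocity.
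Pythagoras' theorem then gives the bound (Theorem~\ref{thm:alpha}), without a gradient formula or normal equations.
We also prove that every global minimizer has $\alpha=O(\sigma)$, so that the remainder is really of second order.

\paragraph{Tensor decomposition without an eigengap.}
CV bound the error in the eigenvalues by a multiple of $\alpha$, which brings in the inverse eigengap.
We regard the estimates as exact eigenvalues of nearby matrices.
The same right triangle shows that, to first order, these matrices are no farther from the ground truth than the data are.
No linear operator has to be inverted to get the leading term, and that term contains no eigengap (Theorems~\ref{thm:eig} and~\ref{thm:tensor}).
Theorem~5 of CV has misprints and is false if read literally.
We prove the inequality reached in their proof, together with a stronger one, and explain the discrepancy in Section~\ref{sec:tensor}.

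\subsection{Related work}
The closest work is CV, from which we take the model, the estimators, and Lemmas~\ref{lem:exact} and~\ref{lem:obs}.
The lower bound in Lemma~\ref{lem:gap}, and the idea of proving it in the eigenbasis, are also theirs.
All three lemmas are reproved below.
Two companion papers treat the tensor algorithm \citep{cvicml} and \emph{a posteriori} bounds \citep{cvnips}.
We know of no later simplification of the proofs in CV.

For a single matrix, the operator $J$ used below goes back to \citet{kpc}.
First-order analyses of related problems were given by \citet{cardoso} for joint diagonalization and by \citet{ddv} for the simultaneous generalized Schur decomposition.

Our tools are classical.
The orthogonality of residual and tangent is the basic fact of least squares, and \citet{amh} interpreted \eqref{objective} as a least-squares fit.
Backward error analysis and first-order eigenvalue perturbation are treated by \citet{wilkinson}, and Theorem~\ref{thm:eig} has the form of the bound of \citet{bf}.
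\citet[Theorem~4.2]{hkp} obtain a gap-free first-order bound for a different estimator, the two-sided Rayleigh quotient.
\citet{ed} give perturbation bounds for joint generalized eigenvalues of tensors.

\subsection{Conventions}
We work over the reals, with $d\ge2$ and $0<\sigma\le1$.
The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$.
We put $\kappa(A)=\|A\|_2\|A^{-1}\|_2$ and $[A,C]=AC-CA$, and use freely that $\|PAQ\|\le\|P\|_2\|A\|\|Q\|_2$.
The symbols $M,\hat M,W,D$ denote $N$-tuples, such as $M=(M_1,\dots,M_N)$.
Matrix operations act on tuples componentwise, and tuples carry the Euclidean norm $\|M\|^2=\sum_n\|M_n\|^2$.
Thus $\mathcal L(U)=\|\low(U^T\hat MU)\|^2$.
We abbreviate $O((\alpha+\sigma)^2)$ to $O_2$.
Implied constants depend only on the ground truth and on an upper bound for the norm of the noise.
In particular, $W$ may vary with $\sigma$ as long as it stays bounded.

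\section{Exact joint triangularizers}
We assume throughout the non-degeneracy condition of CV,
\begin{equation}
\label{gap}
\gamma=\min_{i<j}\sum_{n=1}^N(\Lambda_{ni}-\Lambda_{nj})^2>0 .
\end{equation}
The exact joint triangularizers then come from QR factorizations of $V$.

\begin{lemma}
\label{lem:exact}
An orthogonal matrix $U_\circ$ is an exact joint triangularizer if and only if $R=U_\circ^TV$ is upper triangular for some ordering of the columns of $V$.
\end{lemma}

Given $U_\circ$, we use this ordering for the columns of $V$ and $\Lambda$, and write
\[
T=U_\circ^TMU_\circ=RDR^{-1},\qquad \tilde W=U_\circ^TWU_\circ,\qquad B=\low(\tilde W),\qquad \kappa=\kappa(R)=\kappa(V).
\]

\section{\emph{A priori} perturbation analysis}
Let $J(A)=\low([T,A])$.
Since $T$ is upper triangular, $J(A)=J(\low(A))$.
We therefore regard $J$ as an operator on strictly lower triangular matrices, with adjoint $J^*$ and smallest singular value $s$.
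The matrix $\tilde T$ of CV represents $J^*J$, so $\|\tilde T^{-1}\|_2=s^{-2}$.\footnote{See their equations (40) and (43). Their Kronecker formula for $\tilde T$ matches this operator under row-wise vectorization. Under column-wise vectorization each of its factors $\tilde t_n$ must be transposed.}

\begin{theorem}
\label{thm:alpha}
Every approximate joint triangularizer of the form \eqref{expansion} satisfies
\begin{equation}
\label{leg}
\alpha\|J(X)\|\le\sigma\|B\|+O_2 ,
\end{equation}
and consequently
\begin{equation}
\label{apriori}
\alpha\ \le\ \frac{\sqrt2\,\sigma\|W\|}{s}+O_2\ \le\ 2\sqrt2\,\sigma\,\|\tilde T^{-1}\|_2\,\|M\|\,\|W\|+O_2 .
\end{equation}
For small $\sigma$, every global minimizer of $\mathcal L$ has the form \eqref{expansion} for some exact joint triangularizer $U_\circ$, with $\alpha=O(\sigma)$.
\end{theorem}

The next lemma shows that $s>0$ and makes \eqref{apriori} explicit.

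\begin{lemma}
\label{lem:gap}
We have $\sqrt\gamma/\kappa^2\le s\le2\|M\|$.
\end{lemma}

\begin{theorem}
\label{thm:eig}
Let $U$ be an approximate joint triangularizer of the form \eqref{expansion}, and let $\hat\Lambda_{ni}=[U^T\hat M_nU]_{ii}$. Then
\[
\|\hat\Lambda-\Lambda\|\le\kappa\,\sigma\|W\|+O_2 .
\]
\end{theorem}

\paragraph{Remarks on the theorems:}
The last bound in \eqref{apriori} is Theorem~1 of CV.
Inserting $s^{-2}\le\kappa^4/\gamma$ in it gives their Lemma~2, with $\sqrt2$ in place of $\sqrt{d(d-1)}$.
The first bound gives the sharper estimate $\alpha\le\sqrt{2/\gamma}\,\kappa^2\sigma\|W\|+O_2$.
In Theorem~\ref{thm:eig} the eigengap still affects the remainder, through $\alpha$.

\section{Applications to tensor decomposition}
\label{sec:tensor}
\subsection{Observable matrices}
Let $N=d$, and let $Z$ be an invertible $d\times d$ matrix whose column sums $c_i=\sum_nZ_{ni}$ are nonzero.
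We observe
\[
\hat{\mathbb T}=\mathbb T+\sigma\mathbb E,\qquad \mathbb T_{njk}=\sum_{i=1}^dZ_{ni}Z_{ji}Z_{ki},\qquad \|\mathbb E\|\le\varepsilon .
\]
Let $\hat m_n,m_n,\eta_n$ be the slices of $\hat{\mathbb T},\mathbb T,\mathbb E$ with first index $n$, and let $\hat m,m,\eta$ be their sums over $n$.
The observable matrices are $\hat M_n=\hat m_n\hat m^{-1}$.

\begin{lemma}
\label{lem:obs}
For small $\sigma$, the matrix $\hat m$ is invertible and $\hat M_n=M_n+\sigma W_n+O(\sigma^2)$, where $M_n$ is as in \eqref{model} and
\[
V=Z,\qquad \Lambda_{ni}=Z_{ni}/c_i,\qquad W_n=(\eta_n-M_n\eta)\,m^{-1}.
\]
Moreover, \eqref{gap} holds.
\end{lemma}

\subsection{Estimation of the tensor components}
The normalized components $Z_{ni}/c_i$ are estimated by $\hat\Lambda_{ni}=[U^T\hat M_nU]_{ii}$.
With $\kappa=\kappa(Z)$, $\zeta=\max|Z_{ni}|$ and $\mu=\min|c_i|$, put
\[
\overline\sM=\frac{N\kappa^2\zeta}{\mu},\qquad
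\overline\sW=\frac{\varepsilon\sqrt N\,\kappa^2}{\|Z\|_2^2\,\mu}\,(1+\overline\sM).
\]

\begin{theorem}
\label{thm:tensor}
Let $U$ be an approximate joint triangularizer of the observable matrices, of the form \eqref{expansion} with $\alpha=O(\sigma)$.
Any global minimizer qualifies. Then
\begin{equation}
\label{gapfree}
\|\hat\Lambda-\Lambda\|\ \le\ \kappa\,\sigma\|W\|+O(\sigma^2)\ \le\ \sigma\overline\sW+O(\sigma^2).
\end{equation}
In particular, for all $\sM\ge\max_n\|M_n\|$ and $\sW\ge\max_n\|W_n\|$, and all $n$ and $i$,
\begin{equation}
\label{cvbound}
\left|\hat\Lambda_{ni}-\frac{Z_{ni}}{c_i}\right|\le
4\sigma\,\frac{\sqrt{d(d-1)}\,\kappa^4}{\gamma/N}\,\sM^2\sW+\sigma\sW+O(\sigma^2).
\end{equation}
Inequality \eqref{cvbound} holds with $\sM=\overline\sM$ and $\sW=\overline\sW$, even if $\|Z\|_2$ is replaced by $\|Z\|$ in $\overline\sW$.
\end{theorem}

\paragraph{Remarks on the theorem:}
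The hypothesis $\alpha=O(\sigma)$ expresses the requirement of CV that $U$ obey the \emph{a priori} bound.
Inequality \eqref{cvbound} is their Theorem~5 as it appears in their proof.
Their printed statement has $d(d-d)$ for $d(d-1)$, and computes the gap from $Z_{ni}$ instead of $Z_{ni}/c_i$.
With the constant $\overline\sW$ above, \eqref{gapfree} shows that neither misprint matters, because the whole first term can be deleted.

If the norm of $Z$ in $\overline\sW$ is the Frobenius norm, as the conventions of CV prescribe, then the printed statement fails and the correction is needed.
Take $d=4$ and $Z=tH$ with $t>0$, where $H=\frac12\mathbf 1\mathbf 1^T-I$ is orthogonal and has column sums $1$.
Let $h$ be the first column of $H$, and take $\eta_n=u_nhh^T$ with $u=(3,1,1,1)/\sqrt{12}$ and $\varepsilon=1$.
Then $U=U_\circ=H$ diagonalizes all the $\hat M_n$, and
\[
\hat\Lambda_{11}=\frac{-t^3/2+\sigma\sqrt3/2}{t^3+\sigma\sqrt3}=\Lambda_{11}+\frac{\sqrt3\,\sigma}{t^3}+O(\sigma^2).
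\]
Even with $d(d-1)$ restored, the printed bound has leading term at most $(3/2+O(t^{-2}))\,\sigma/t^3$.
This is too small when $t$ is large.

\section{Proofs}
Since $e^{tX}$ is orthogonal and $\|X\|=1$, the $k$th derivative of $t\mapsto e^{-tX}Ae^{tX}$ has norm at most $2^k\|A\|$ for every $t$.
The Taylor remainders below are therefore uniform.
In particular, $\hat T=U^T\hat MU$ satisfies $\hat T=T+O(\alpha+\sigma)$ and
\begin{equation}
\label{taylor}
\hat T=e^{-\alpha X}(T+\sigma\tilde W)e^{\alpha X}=T+\alpha[T,X]+\sigma\tilde W+O_2 .
\end{equation}
We write $F=\low(\hat T)$ for the residual.

\subsection{Proof of Lemma \ref{lem:exact}}
If $R$ is upper triangular, so is $U_\circ^TMU_\circ=RDR^{-1}$.
Conversely, let $U_\circ$ be exact.
By \eqref{gap}, the numbers $\lambda_i=\sum_n\beta_n\Lambda_{ni}$ are distinct for $\beta$ outside finitely many hyperplanes.
Fix such a $\beta$.
The $\lambda_i$ are the eigenvalues of the upper triangular matrix $\sum_n\beta_nU_\circ^TM_nU_\circ$, and we order them as they appear on its diagonal.
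The leading $i\times i$ block has eigenvalue $\lambda_i$, so the one-dimensional eigenspace of $\lambda_i$ is supported on the first $i$ coordinates.
The $i$th column of $R$ lies in this eigenspace. $\square$

\subsection{Proof of Theorem \ref{thm:alpha}}
Consider the curve
\[
r(t)=\low(e^{-tX}\hat Te^{tX})=F+tG+O(t^2),\qquad G=\low([\hat T,X])=J(X)+O(\alpha+\sigma).
\]
Since $\|r(t)\|^2=\mathcal L(Ue^{tX})$ is stationary at $t=0$, the tuples $F$ and $G$ are orthogonal.
Also $r(-\alpha)=\low(U_\circ^T\hat MU_\circ)=\sigma B$.
By Pythagoras' theorem,
\[
\alpha\|G\|\le\|F-\alpha G\|\le\sigma\|B\|+O(\alpha^2),
\]
which proves \eqref{leg}.
Now $\|B\|\le\|W\|$ and $\|J(X)\|\ge s\|\low(X)\|=s/\sqrt2$.
Lemma~\ref{lem:gap} gives $s>0$ and $1/s\le2\|M\|/s^2$, and \eqref{apriori} follows.

For the last claim, note that \eqref{apriori} implies $\alpha\le C\sigma+C\alpha^2$ for a constant $C>0$ independent of $U_\circ$.
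So it suffices to show that $\alpha<1/(2C)$ for a suitable $U_\circ$.
A global minimizer $U$ exists by compactness, and comparison with any exact triangularizer gives $\sqrt{\mathcal L(U)}\le\sigma\|W\|$.
Hence $f(U):=\|\low(U^TMU)\|\le2\sigma\|W\|$.
As $U_\circ$ and $X$ vary, the matrices \eqref{expansion} with $\alpha<1/(2C)$ form a neighbourhood of the zero set of $f$ in $\mathbb O(d)$.
By compactness, $f$ has a positive lower bound outside this neighbourhood, so $U$ lies inside it when $\sigma$ is small. $\square$

\subsection{Proof of Lemma \ref{lem:gap}}
The upper bound follows from $\|[T,E]\|\le2\|M\|\|E\|$.
For $P=R$ or $P=R^{-1}$, conjugation by $P$ preserves upper triangular matrices, so
\[
\|\low(PAP^{-1})\|=\|\low(P\low(A)P^{-1})\|\le\kappa\|\low(A)\| .
\]
Let $E$ be strictly lower triangular and put $Y=R^{-1}ER$.
The tuple $[D,Y]=R^{-1}[T,E]R$ has entries $(\Lambda_{ni}-\Lambda_{nj})Y_{ij}$.
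Therefore
\[
\sqrt\gamma\,\|E\|\le\kappa\sqrt\gamma\,\|\low(Y)\|\le\kappa\|\low([D,Y])\|\le\kappa^2\|J(E)\|.\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:eig}}
The tuple $S=\hat T-F$ is upper triangular, and its diagonals are the rows of $\hat\Lambda$.
Subtracting from \eqref{taylor} its strictly lower triangular part gives
\[
S=T+\alpha[T,X]+\Delta+O_2,\qquad \Delta=\sigma(\tilde W-B)-\alpha J(X).
\]
Thus $\Delta$ is obtained from $\sigma\tilde W$ by replacing its strictly lower triangular part $\sigma B$ with $-\alpha J(X)$.
By \eqref{leg}, $\|\Delta\|\le\sigma\|W\|+O_2$.
Now conjugate by $R$:
\[
R^{-1}SR=D+\alpha[D,R^{-1}XR]+R^{-1}\Delta R+O_2 .
\]
The left side has the same diagonals as $S$, because $R$ and $S$ are upper triangular.
A commutator with a diagonal matrix has zero diagonal.
Comparing diagonals gives $\|\hat\Lambda-\Lambda\|\le\kappa\|\Delta\|+O_2\le\kappa\sigma\|W\|+O_2$. $\square$

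\subsection{Proof of Lemma \ref{lem:obs}}
We have $m_n=Z\diag(Z_{n1},\dots,Z_{nd})Z^T$ and $m=Z\diag(c_1,\dots,c_d)Z^T$.
So $m$ is invertible, $m_n=M_nm$, and $\hat m^{-1}=m^{-1}+O(\sigma)$ for small $\sigma$.
The expansion follows from
\[
\hat M_n-M_n=(\hat m_n-M_n\hat m)\,\hat m^{-1}=\sigma(\eta_n-M_n\eta)\,\hat m^{-1}.
\]
The columns of $\Lambda$ are linearly independent, hence distinct, which is \eqref{gap}. $\square$

\subsection{Proof of Theorem \ref{thm:tensor}}
By Lemma~\ref{lem:obs}, Theorems~\ref{thm:alpha} and~\ref{thm:eig} apply with noise $W+O(\sigma)$.
They give the claim about global minimizers and the first inequality in \eqref{gapfree}.
It remains to compare constants.

We have $\|m^{-1}\|_2\le\kappa^2/(\|Z\|_2^2\mu)$, $\|M_n\|_2\le\kappa\zeta/\mu$ and $\|\eta\|\le\sqrt N\varepsilon$.
Therefore
\[
\kappa\|W\|\le\kappa\|m^{-1}\|_2\Big(\varepsilon+\sqrt N\,\|\eta\|\max_n\|M_n\|_2\Big)
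\le\frac{\varepsilon\kappa^2}{\|Z\|_2^2\mu}\,(\kappa+\overline\sM)\le\overline\sW .
\]
In the last step, $\mu\le N\zeta$ gives $\kappa\le1+\kappa^2/4\le1+\overline\sM/4$, and we used $5/4<\sqrt N$.
This proves \eqref{gapfree}.

The $\Lambda_{ni}$ are diagonal entries of $T$, so $\gamma\le2\|T\|^2\le2N\sM^2$.
The first term on the right of \eqref{cvbound} is therefore at least
\[
2\sigma\sqrt{d(d-1)}\,\kappa^4\sW\ \ge\ \kappa\sigma\,d\,\sW .
\]
So \eqref{cvbound} follows from \eqref{gapfree} whenever $d\,\sW\ge\|W\|$.
This holds if $\sW\ge\max_n\|W_n\|$.
It also holds if $\sW\ge\overline\sW/d$, which covers both choices of norm because $\|Z\|^2\le d\|Z\|_2^2$.
Finally, $\|M_n\|\le\sqrt d\,\kappa\zeta/\mu\le\overline\sM$. $\square$

\subsection{Two by-products}
Theorems~2 and~3 of CV are not needed above, but their arguments become brief in the present notation.
For any $U$ of the form \eqref{expansion}, the strictly lower triangular part of \eqref{taylor} reads
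\begin{equation}
\label{residual}
F=J(\low(\alpha X))+\sigma B+O_2 .
\end{equation}

\paragraph{The first-order formula.}
Let $U$ be stationary, and let $E$ be strictly lower triangular with $\|E\|=1$.
Then $F$ is orthogonal to $\low([\hat T,E-E^T])=J(E)+O(\alpha+\sigma)$.
Since $F=O(\alpha+\sigma)$, this gives $J^*F=O_2$.
Applying $J^*$ to \eqref{residual} yields
\[
\low(\alpha X)=-\sigma(J^*J)^{-1}J^*B+O_2 .
\]

\paragraph{The \emph{a posteriori} bound.}
Here $U$ need not be stationary.
For a unit vector $\beta\in\mathbb R^N$, define $\hat J_\beta(E)=\sum_n\beta_n\low([\hat T_n,E])$ on strictly lower triangular matrices.
By \eqref{residual}, $\hat J_\beta(\low(\alpha X))=\sum_n\beta_n(F_n-\sigma B_n)+O_2$.
If $\hat J_\beta$ is invertible and every $\|W_n\|\le1$, the Cauchy--Schwarz inequality gives
\[
\alpha\le\sqrt2\,\|\hat J_\beta^{-1}\|_2\Big(\sqrt{\mathcal L(U)}+\sigma\sqrt N+O_2\Big).
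\]
The convergence of descent algorithms (Theorem~4 of CV) is a separate question, which we do not treat.

\end{document}
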